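# Norm-penalized Langevin dynamics at a critical width: classifying fixed-order parities and juntas from $O(d^2)$ samples in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki, Wu, Oko and Nitanda (2023) showed that the mean-field Langevin dynamics (MFLD) classifies a $k$-sparse parity in dimension $d$ perfectly from $O(d^2)$ samples. Their width and iteration count are exponential in $d$. For every fixed $k$, we obtain the same sample size with width $d$ and polynomially many iterations.

The algorithm is noisy gradient descent with weight decay on a two-layer tanh network. It starts from a standard Gaussian, has constant hyperparameters, and returns a random iterate. We add one label-free convex penalty, with a polynomially large weight, and pad each input with four random signs. The algorithm remains rotation invariant, so the inputs may be uniform on an arbitrarily rotated hypercube.

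The guarantee covers all $k$-juntas. For arbitrary labels, the network comes within any fixed $\epsilon$ of the risk of the best $k$-junta in $d^{O(k/\epsilon)}$ iterations. The proof rests on a finite-width effect: when the width is just below the input dimension, the Langevin noise turns the isotropic Gaussian prior into a sparsity prior in the unknown basis of the data.

## 1 Introduction

**Mean-field Langevin dynamics.** MFLD is noisy gradient descent on the neurons of a two-layer network, for an objective that is convex in their distribution. Suzuki et al. (2023) used it to show that feature learning removes the degree $k$ from the exponent in the sample complexity of $k$-sparse parity. In their analysis, $O(d)$ samples give small error and $O(d^2)$ samples give zero error. Both results use $e^{O(d)}$ neurons and iterations, and the authors ask whether polynomially many could suffice.

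**Learning sparse functions in an unknown basis.** Their theorem is unchanged when the inputs are rotated, because Gaussian initialization, Gaussian noise and weight decay have no preferred coordinates. This is what makes the question hard. If the coordinates are known, a sparse initialization can try all supports in parallel (Edelman et al., 2023). From a dense initialization, a neuron has correlation about $d^{-k/2}$ with the parity, and the standard polynomial-time analyses use $d^{\Theta(k)}$ samples. We therefore ask:

*Can noisy gradient descent, without being told the basis, reach the $O(d^2)$ perfect classification guarantee for every fixed $k$ in polynomial time?*

### 1.1 Our Contributions

The answer is yes once the objective penalizes fluctuations in the norm of the hidden layer. Throughout, $k$ is fixed, the inputs are uniform on a rotated hypercube and padded with four random signs, and the loss is logistic or squared.

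- We prove that penalized MFLD with $d$ neurons classifies every $k$-junta perfectly from $C_0d^2$ samples in polynomial time (Theorem 1). The constant $C_0$ is absolute. For arbitrary labels, it competes with the best $k$-junta in $d^{O(k/\epsilon)}$ iterations (Theorem 2). For the squared loss, the penalty can be absorbed into the neurons of a two-output network (Corollary 2).

- We identify the mechanism. Every nearly stationary law of the label-free dynamics uses $r$ or more input coordinates with probability at most $d^{-r}$. Yet it uses any prescribed $k$ coordinates with probability at least $d^{-O(k)}$ (Propositions 2 and 3). With four more neurons the stationary law is no longer sparse (Proposition 4). The proofs need no global mixing or logarithmic Sobolev inequality.

| Authors | method | rotation invariant | target | samples | width | iterations |
|---|---|---|---|---|---|---|
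| Barak et al. (2022) | two-phase SGD | No | $k$-parity | $d^{\Theta(k)}$ | $O(1)$ | poly |
| Kou et al. (2024) | sign SGD | No | $k$-parity | $d^{k-1}$ | $O(1)$ | poly |
| Edelman et al. (2023) | sparse initialization | No | even $k$-parity | $d^2$ | $d^k$ | poly |
| Glasgow (2024) | SGD | Yes | 2-parity | $d$ | polylog | poly |
| Suzuki et al. (2023) | MFLD | Yes | $k$-parity | $d$; $d^2$ for zero error | $e^{O(d)}$ | $e^{O(d)}$ |
| **This work** | penalized MFLD | Yes | any $k$-junta | $d^2$ for zero error | $d$ | poly |

Table 1: Guarantees for gradient training at fixed $k$, up to logarithmic factors. The degree of "poly" may depend on $k$.

### 1.2 Additional Related Works

Nitanda et al. (2024) and Mousavi-Hosseini et al. (2025) improved the complexity of MFLD for anisotropic inputs, but their Euclidean bounds remain exponential for isotropic inputs. For Gaussian targets with information exponent $k$, gradient methods achieve about $d^{k-1}$ samples (Abbe et al., 2023), or about $d^{k/2}$ by averaging in single-index models (Wei et al., 2026). For spherically symmetric inputs there are lower bounds of order $d^{k/2}$ for parities in restricted models of computation (Latourelle-Vigeant and Misiakiewicz, 2026). Our rate is smaller for $k\ge5$, and it uses the hypercube in an essential way.

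Outside gradient training, one can first recover the basis by independent component analysis (ICA) and then search over supports. Polynomial-time ICA succeeds with about $d^2$ samples, and there is low-degree evidence that this is necessary in general (Auddy and Yuan, 2023). Online SGD for ICA uses about $d^3$ samples unless its loss is smoothed (Ricci et al., 2025). Our contribution is that a single Langevin dynamics finds both the basis and the support at the rate $d^2$. We know of no earlier rotation-invariant, polynomial-time guarantee at this rate, for all fixed $k$, for gradient training of a two-layer network.

Several ingredients have precedents.

- That order $d^2$ samples determine the quadratic forms constant on the data underlies the constant modulus algorithm of van der Veen and Paulraj (1996). Our penalty also resembles the ring loss of Zheng et al. (2018).
- Small Fisher information was used in place of mixing by Balasubramanian et al. (2022) and Liu et al. (2024).
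- Oracle inequalities from heavy-tailed priors appear in Dalalyan and Tsybakov (2012), where the prior is specified in a known basis.
- The effect of singularities on Gibbs measures is the subject of Watanabe (2009).

## 2 Problem Setting

Let $Z$ be uniform on $\{\pm1\}^d$, and let $Y\in\{\pm1\}$ be a label. The learner receives $n$ independent copies of $(OZ,Y)$, where $O$ is an unknown orthogonal matrix. A *$k$-junta* is a function of at most $k$ coordinates of $Z$.

**Example 1** (noisy $k$-sparse parity). *$\mathbb E[Y\mid Z]=\Delta\prod_{i\in S}Z_i$, where $|S|=k$ and $\Delta\in(0,1]$.*

We append four independent uniform signs to each input, and put $\bar d=d+4$. The empirical expectation $\hat{\mathbb E}$ averages over the $n$ examples and all 16 paddings. The population expectation $\mathbb E$ also averages over the padding.

**Two-layer network.** There are $N=d$ neurons $(w_j,b_j,a_j)\in\mathbb R^{\bar d+1+1}$. For a padded input $z$, let
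$$f_\theta(z)=\frac1{\sqrt d}\sum_{j=1}^d a_j\tanh\big(\sqrt d\,w_j^\top z+b_j\big),\qquad \theta=(W,b,a),$$
where $W\in\mathbb R^{\bar d\times d}$ has columns $w_j$. The empirical and population risks are
$$L(f)=\hat{\mathbb E}\,\ell(yf(z)),\qquad \bar L(f)=\mathbb E\,\ell(yf(z)).$$
We write $L_k$ for the infimum of $\bar L$ over real-valued $k$-juntas. The penalty measures how far the squared norm of the hidden layer is from its mean:
$$V(W)=\hat{\mathbb E}\Big[\big(\|W^\top z\|^2-\|W\|^2\big)^2\Big].$$
Unmarked norms are Euclidean or Frobenius norms.

**Mean-field Langevin dynamics.** Let
$$U(\theta)=\beta L(f_\theta)+\Gamma V(W)+\tfrac12\|\theta\|^2,\qquad \Gamma=d^{26}.$$
All parameters are trained together by
$$\theta_{\tau+1}=\theta_\tau-\eta\nabla U(\theta_\tau)+\sqrt{2\eta}\,\xi_\tau,\qquad \theta_0,\xi_0,\xi_1,\ldots\sim_{\rm i.i.d.}\mathcal N(0,I).\tag{1}$$

Both $f_\theta(z)$ and $\|W^\top z\|^2-\|W\|^2$ are sums over neurons. Hence $L+(\Gamma/\beta)V$ is convex in the distribution of the neurons. Update (1) is the discretized MFLD of Suzuki et al. (2023, Eq. (4)) for this functional, with $\lambda=N/\beta$, $\lambda_1=1/2$ and step size $\eta/\lambda$.

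Rotating the inputs and the $w_j$ together preserves the law of (1). We therefore take $O=I$ in the analysis.

**Notation.** Let $W_i\in\mathbb R^d$ be the $i$-th *row* of $W$, which holds all weights attached to input coordinate $i$. Row $i$ is *active* if $\|W_i\|>d^{-3}$. Put $M=WW^\top$, and let $M^\circ$ be $M$ with its diagonal set to zero. Since $z_i^2=1$,
$$V(W)=\|M^\circ\|_n^2,\qquad\text{where}\quad \|A\|_n^2:=\hat{\mathbb E}(z^\top Az)^2\le \bar d^{\,2}\|A\|^2.\tag{2}$$
Asymptotic statements refer to $d\to\infty$ with $k,\epsilon,r,\Delta$ fixed, and $d$ is always sufficiently large. The letters $C,C_0,C_1$ denote absolute constants.

## 3 Main Assumptions and Theoretical Tools

**Condition on the loss function.**

**Assumption 1.** *The loss is $\ell(t)=\log(1+e^{-t})$ or $\ell(t)=(1-t)^2$.*

Both losses are nonnegative and convex, with $\ell(0)\le1$ and $\ell''\le2$. They also satisfy
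$$|\ell'(t)|\le\min\{1+\ell(t),\,2+2|t|\},\qquad |\ell(t)-\ell(-t)|\le4|t|.$$
In particular,
$$1+L(f)\le e^{\|f-g\|_\infty}\big(1+L(g)\big),\quad\text{and likewise for }\bar L.\tag{3}$$

**Properties of the sample.** The data enter the proof only through the following lemma.

**Lemma 1.** *Fix $r$ and let $n\ge C_0d^2$. With probability $1-o(1)$:*

*(i) $\|A\|_n^2\ge\|A\|^2/648$ for every symmetric $A$ with zero diagonal;*

*(ii) $1+L(g)=(1+o(1))(1+\bar L(g))$, uniformly over functions $g$ of at most $r$ coordinates of the padded input with $\|g\|_\infty\le2\sqrt d$.*

**Nearly stationary laws.** Write $\omega=(W,b)$ for the hidden layer. Without the loss term, its Gibbs measure is
$$\pi_0(\mathrm d\omega)\propto e^{-U_0(W)-\|b\|^2/2}\,\mathrm d\omega,\qquad U_0(W)=\Gamma V(W)+\tfrac12\|W\|^2.$$

**Definition 1.** *A probability measure $\nu=h^2\pi_0$, with $h\in H^1(\pi_0)$, is $\delta$-stationary if $\int\|\nabla h\|^2\mathrm d\pi_0\le\delta^2$.*

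Such a measure need not be close to $\pi_0$. Let $\theta(t)$ solve $\mathrm d\theta=-\nabla U\,\mathrm dt+\sqrt2\,\mathrm dB_t$ from $\mathcal N(0,I)$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The next result says that $\theta(t)$ is approximately a draw from a posterior whose prior is nearly stationary.

**Proposition 1.** *Let $1\le\beta=O(\log d)$, $\delta\le1$ and $T\ge d^{37}e^{4\beta}\delta^{-2}$. For every sample there is a $\delta$-stationary $\nu$ such that, for $t$ uniform on $[0,T]$, the law of $\theta(t)$ is within $o(1)$ in total variation of*
$$\mu_\nu(\mathrm d\omega,\mathrm da)\propto e^{-\beta L(f_\theta)}\,\nu(\mathrm d\omega)\,\gamma(\mathrm da).\tag{4}$$

**Convergence of the discretized algorithm.**

**Lemma 2.** *Let $\beta=O(\log d)$, $T\ge d$ and $\eta\le T^{-C}$, with $T/\eta$ an integer. Let $t$ be uniform on $[0,T]$ and $\tau=\lfloor t/\eta\rfloor$. There is a coupling under which $\|\theta_\tau-\theta(t)\|\le d^{-3}$ with probability $1-o(1)$.*

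These three results are proved in Appendix B.

## 4 Main Result: Emergent Sparsity and Classification Error Bound

### 4.1 Sparsity at the Critical Width

We begin with the intuition. By (2) and Lemma 1, the penalty makes the rows of $W$ nearly orthogonal but does not constrain their lengths. Suppose one row has length $s$, much larger than the others. Its sphere has volume proportional to $s^{N-1}$. Each of the other $\bar d-1$ rows is confined to a slab whose width is proportional to $1/s$. The resulting density of $s$ is
$$s^{N-\bar d}=s^{-4}.$$
Rows are therefore usually tiny, but any given row becomes large with inverse polynomial probability.

The next two propositions make this precise for *every* nearly stationary law. This matters because the $\nu$ in Proposition 1 depends on the labels. Both propositions assume the conclusion of Lemma 1(i).

**Proposition 2** (few rows are active). *Fix $r\ge1$. If $\nu$ is $d^{-2r-2}$-stationary, then*
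$$\nu(\text{at least } r\text{ rows are active})\le d^{-r}.$$

For $S\subset[d]$ with $|S|=k$, define the feature Gram matrix, indexed by $s,s'\in\{\pm1\}^S$, by
$$\Sigma_S(s,s')=\frac1d\sum_{j=1}^d\tanh(\sqrt d\,w_{j,S}^\top s+b_j)\tanh(\sqrt d\,w_{j,S}^\top s'+b_j).$$

**Proposition 3** (every support is reached). *There is $c_k>0$ with the following property. If $\nu$ is $d^{-33k}$-stationary, then for every $S\subset[d]$ of size $k$,*
$$\nu\big(\text{the active rows are exactly }S,\ \text{and }\Sigma_S\succeq c_kI\big)\ge d^{-65k}.$$

The sparsity disappears with slightly more neurons.

**Proposition 4.** *Define $\pi_0$ with any width $N\ge d+4$. With $\pi_0$-probability at least $1-e^{-d}$, more than half of the rows are active.*

The proofs are in Appendix A.

### 4.2 Generalization Error Analysis

Given $k$ and $\epsilon\in(0,1]$, we run (1) with
$$\beta=\frac{210\,k\log d}{\epsilon},\qquad T=\big\lceil d^{C_1k/\epsilon}\big\rceil,\qquad \eta=T^{-C_1},\tag{5}$$
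where $C_1$ is a sufficiently large integer. The output is $\hat f=f_{\theta_\tau}$, with $\tau$ uniform on $\{0,\ldots,T/\eta-1\}$. Probabilities below are over the sample, the initialization, the noise and $\tau$.

#### 4.2.1 Type I: Perfect Classification

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge C_0d^2$. Suppose that $\mathbb E[Y\mid Z]$ is a $k$-junta with absolute value at least $\Delta>0$ everywhere, and let $F$ be its sign. Run (1) with (5) and a fixed $\epsilon<2^{-71k}\Delta^2/4$. With probability $1-o(1)$,*
$$F(z)\hat f(z)>\Delta/4\qquad\text{for every input and every padding.}$$

#### 4.2.2 Type II: Excess Risk for Arbitrary Labels

**Theorem 2.** *Suppose Assumption 1 holds and $n\ge C_0d^2$. Fix $k$ and $\epsilon\in(0,1]$, and run (1) with (5). For any conditional law of $Y$ given $Z$, with probability $1-o(1)$,*
$$\bar L(\hat f)\le L_k+\epsilon.$$

Both theorems are proved in Appendix C.

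#### 4.2.3 Computational Complexity

The width is $d$, and the number of iterations is $T/\eta=d^{O(k/\epsilon)}$. In Theorem 1 we may take the exponent to be $2^{O(k)}/\Delta^2$.

**Corollary 1** ($k$-sparse parity setting). *In Example 1, fix $k$ and $\Delta$. With $C_0d^2$ samples and polynomially many iterations, algorithm (1) recovers the parity on the whole hypercube with probability $1-o(1)$. If $\Delta=1$, then $d^{O(k/\epsilon)}$ iterations suffice for classification error at most $2\epsilon$.*

The second claim holds because $L_k=0$ and $\ell(t)\ge\log 2$ for $t\le0$.

For the squared loss, no separate penalty is needed if the network has one output per class. Define
$$f^\pm_\theta(z)=\sum_{j=1}^d\Big[\sqrt{\Gamma/\beta}\,\big((w_j^\top z)^2-\|w_j\|^2\big)\pm\frac{a_j}{\sqrt d}\tanh(\sqrt d\,w_j^\top z+b_j)\Big].$$

**Corollary 2.** *Train this network on padded inputs by noisy gradient descent with weight decay, using (5) and the plain squared loss $\frac12\hat{\mathbb E}[(f^+-y)^2+(f^-+y)^2]$. Then Theorems 1 and 2 hold for $\hat f=(f^+-f^-)/2$.*

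Indeed, this loss equals $L+(\Gamma/\beta)V$, so the updates are those of (1).

## 5 Conclusion and Discussion

For fixed $k$, a rotation-invariant Langevin dynamics on $d$ neurons learns every $k$-junta from $O(d^2)$ samples in polynomial time. The penalty ties the weights to the hidden basis, the width makes them sparse, and the noise searches over supports.

The result has several limits. It does not settle the question of Suzuki et al. (2023) for their unmodified network and objective, and it does not reach their $O(d)$ sample size. Our exponents are far too large for practical use. The proof uses $z_i^2=1$, so it does not extend directly to other product distributions. The padding provides an exact symmetry in Proposition 3, and we do not know whether it can be dropped by taking width $d-4$. Finally, $d^2$ matches the conjectured computational threshold of ICA, but we prove no sample lower bound.

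## A Proofs of Propositions 2, 3 and 4

Let $\nu=h^2\pi_0$ be $\delta$-stationary. For a compactly supported Lipschitz vector field $X(W)$, integration by parts and Cauchy–Schwarz give
$$\mathbb E_\nu[X\cdot\nabla U_0-\operatorname{div}X]=2\int hX\cdot\nabla_Wh\,\mathrm d\pi_0\le2\delta\big(\mathbb E_\nu\|X\|^2\big)^{1/2}.\tag{6}$$

### A.1 Proof of Proposition 2

**Step 1: the energy is bounded.** We claim that
$$\nu(U_0\ge4d^2)\le e^{-d^2}+\delta^2.\tag{7}$$
Let $\chi$ be a nonincreasing Lipschitz cutoff with values in $[0,1]$ that vanishes for large arguments. Put $\psi(t)=\chi(t)\min\{e^{(t-4d^2)/2},1\}$, so that $\psi'\le\psi/2$. Take $X=\psi(U_0)W$.

Since $V$ is homogeneous of degree four, $W\cdot\nabla U_0=4\Gamma V+\|W\|^2\ge2U_0$. Therefore
$$X\cdot\nabla U_0-\operatorname{div}X=(\psi-\psi')\,W\cdot\nabla U_0-d\bar d\,\psi\ge\psi\,(U_0-d\bar d).$$
Also $\|X\|^2\le2\psi U_0$. Using (6) and $2\delta\sqrt{2x}\le x/4+8\delta^2$, we get
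$$\mathbb E_\nu\big[\psi\,(\tfrac34U_0-d\bar d)\big]\le8\delta^2.$$
The integrand is negative only where $U_0\le2d^2$, and there it is at least $-d\bar d\,e^{-d^2}$. Where $U_0\ge4d^2$, it is at least $d\bar d\,\chi$. Letting $\chi\uparrow1$ proves (7).

**Step 2: stretching one row loses volume.** Put $\rho=d^{-6}$ and $\varphi_i=M_{ii}/(M_{ii}+\rho)$. An active row has $\varphi_i>1/2$. Fix $i$, and define a vector field $X$ by its rows:
$$X_i=\varphi_iW_i,\qquad X_j=-\frac{M_{ij}}{M_{ii}+\rho}\,W_i\quad(j\ne i).$$
We have $\|X_j\|\le\|W_j\|$ for every $j$.

Row $i$ contributes $d\varphi_i+2\varphi_i(1-\varphi_i)$ to the divergence. Each of the other $d+3$ rows contributes $-\varphi_i$. Hence
$$\operatorname{div}X\le-\varphi_i.\tag{8}$$
The derivatives of the entries of $M$ along $X$ are
$$\dot M_{ii}=2\varphi_iM_{ii},\qquad \dot M_{ij}=0,\qquad \dot M_{jl}=-\frac{2M_{ij}M_{il}}{M_{ii}+\rho}\qquad(j,l\ne i).\tag{9}$$
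The last formula includes $j=l$. Thus $\dot\varphi_j\le0$ for $j\neq i$.

On $\{U_0\le5d^2\}$, Lemma 1(i) gives $\|M^\circ\|^2\le Cd^{-24}$. By (9), both $\|\dot M^\circ\|$ and $\sum_{j\ne i}|\dot M_{jj}|$ are then at most $Cd^{-18}$. By (2),
$$|\Gamma\dot V|\le2\sqrt{\Gamma V}\cdot\sqrt\Gamma\,\bar d\,\|\dot M^\circ\|\le Cd^{-3}.$$
Since $\dot M_{ii}\ge0$, it follows that
$$X\cdot\nabla U_0\ge-Cd^{-3}\qquad\text{on }\{U_0\le5d^2\}.\tag{10}$$

**Step 3: induction on the number of rows.** Now let $\psi$ equal 1 below $4d^2$, vanish above $5d^2$, and be linear in between. For a set $J$ of rows, put
$$p_J=\mathbb E_\nu\Big[\psi(U_0)\prod_{j\in J}\varphi_j\Big].$$
Fix $i\in J$, let $\Phi=\prod_{j\in J\setminus\{i\}}\varphi_j$, and set $\tilde X=\psi(U_0)\Phi X$. Then
$$\tilde X\cdot\nabla U_0-\operatorname{div}\tilde X=(\psi-\psi')\Phi\,X\cdot\nabla U_0-\psi\Phi\operatorname{div}X-\psi\,X\cdot\nabla\Phi.$$
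We have $\psi'\le0$ and $X\cdot\nabla\Phi\le0$. By (8) and (10), the right side is at least
$$\psi\Phi\varphi_i-Cd^{-3}\psi\Phi-\mathbf 1\{U_0\ge4d^2\}.$$
Moreover $\|\tilde X\|\le\sqrt{10}\,d$. So (6) and (7) give
$$p_J\le Cd^{-3}p_{J\setminus\{i\}}+e^{-d^2}+8d\delta.$$
For $|J|=r$, iteration yields $p_J\le(Cd^{-3})^r+2(e^{-d^2}+8d\delta)$. Finally,
$$\nu(\text{at least }r\text{ active rows})\le\nu(U_0\ge4d^2)+(2\bar d)^r\max_{|J|=r}p_J.$$
With $\delta=d^{-2r-2}$, this is at most $d^{-r}$ for large $d$. $\square$

### A.2 Proof of Proposition 3

We move probability mass by a bounded number of conditional resamplings.

**Lemma 3.** *Let $\mathcal G$ be a $\sigma$-field, $G\in\mathcal G$, and $\bar h=\mathbb E_{\pi_0}[h\mid\mathcal G]$. Suppose that $\int_G(h-\bar h)^2\mathrm d\pi_0\le\delta^2$. If $E,E'\subset G$ and $\pi_0(E'\mid\mathcal G)\ge\kappa\,\pi_0(E\mid\mathcal G)$ for some $\kappa\in(0,1]$, then*
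$$\sqrt{\nu(E')}\ge\sqrt{\kappa\,\nu(E)}-2\delta.$$

*Proof.* In $L^2(\pi_0)$,
$$\|h\mathbf 1_{E'}\|\ge\|\bar h\mathbf 1_{E'}\|-\delta\ge\sqrt\kappa\,\|\bar h\mathbf 1_E\|-\delta\ge\sqrt\kappa\,\|h\mathbf 1_E\|-2\delta.\qquad\square$$

By (2), $U_0$ is a quadratic function of any single row, with Hessian at least $I$. Conditionally on everything else, that row is therefore Gaussian with covariance at most $I$. By the Gaussian Poincaré inequality, Lemma 3 applies to this conditioning, with $G$ the whole space.

For a padding row the conditional Gaussian is also *centered*. Indeed, $\hat{\mathbb E}$ averages over the sign of that coordinate, so $U_0$ is even in the row.

Relabel so that $S=\{1,\ldots,k\}$. For $0\le m\le k$, define
$$E_m=\Big\{U_0\le4d^2+m,\quad \big|\|W_i\|-1\big|\le d^{-3}\ \ (i\le m),\quad \|W_i\|\le d^{-3}\ \ (i>m)\Big\}.$$
By (7) and Proposition 2 with $r=1$, we have $\nu(E_0)\ge1/2$. Steps 1 and 2 pass from $E_{m-1}$ to $E_m$.

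**Step 1: clear a direction.** The $d-1$ rows $W_i$ with $i\in[d]\setminus\{m\}$ lie in $\mathbb R^d$. Choose a unit vector $u$ orthogonal to them, as a measurable function of those rows. We impose the condition $|u^\top W_j|\le d^{-16}$ on the four padding rows $j$, one at a time.

We use the inequality of Khatri (1967) and Šidák (1967). It states that $P(K\cap H)\ge P(K)P(H)$ for a centered Gaussian measure $P$, a symmetric convex set $K$ and a symmetric slab $H$.

Condition on everything except $W_j$. The section of the current event is either empty or the intersection of a centered ball with a sublevel set of an even convex function. It is thus symmetric and convex. Since $u^\top W_j$ is centered with variance at most 1, the slab has probability at least $d^{-16}/2$. So Lemma 3 applies with $\kappa=d^{-16}/2$ for each padding row.

**Step 2: move row $m$ in that direction.** Condition on everything except $W_m$, and translate $W_m$ to $W_m+u$. On the event obtained in Step 1, this has the following effects.

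- Inner products with the other non-padding rows do not change.
- Inner products with the padding rows change by at most $d^{-16}$. By (2), $\sqrt{\Gamma V}$ changes by $O(d^{-2})$. Since $\sqrt{\Gamma V}=O(d)$, the term $\Gamma V$ changes by $O(1/d)$.
- The term $\|W\|^2/2$ increases by at most $1/2+d^{-3}$.

Hence $U_0$ increases by at most 1, and the translated point lies in $E_m$. Translation preserves Lebesgue measure, so Lemma 3 applies with $\kappa=e^{-1}$.

**Step 3: rotate the neurons.** The measure $\pi_0$ and the event $E_k$ are invariant under $W\mapsto WR$ for $R\in SO(d)$. Condition on the orbit of $W$. This resamples $R$ from Haar measure and $b$ from $\gamma$, independently.

Haar measure on $SO(d)$ has Poincaré constant $O(1/d)$ for the Frobenius metric (Meckes, 2019, Chapter 5). On $E_k$, Lemma 1(i) gives $W_SW_S^\top=I+o(1)$ and $\|W\|_{\rm op}\le2$. So $R\mapsto WR$ is 2-Lipschitz, and the variance hypothesis of Lemma 3 holds with $G=E_k$.

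Let $\Xi$ be a standard Gaussian $k\times d$ matrix. Then $\sqrt d\,W_SR$ has the law of
$$(W_SW_S^\top)^{1/2}(\Xi\Xi^\top/d)^{-1/2}\,\Xi=(I+o_P(1))\,\Xi.$$
Since tanh is bounded and Lipschitz, the law of large numbers shows that $\Sigma_S$ converges in conditional probability, uniformly on $E_k$, to
$$\Sigma_\infty(s,s')=\mathbb E\big[\tanh(g^\top s+g_0)\tanh(g^\top s'+g_0)\big],\qquad (g,g_0)\sim\mathcal N(0,I_{k+1}).$$

This matrix is positive definite. A null vector $(v_s)$ would satisfy $\sum_sv_s\tanh(g^\top s+g_0)=0$ for all $(g,g_0)$. Choose $g$ so that the numbers $g^\top s$ are distinct. The corresponding translates of tanh have distinct complex poles, which forces $v=0$.

Put $c_k=\lambda_{\min}(\Sigma_\infty)/2$. Lemma 3 then applies to $E=E_k$ and $E'=E_k\cap\{\Sigma_S\succeq c_kI\}$, with $\kappa=1/2$.

Combining the $5k+1$ applications of Lemma 3 gives
$$\sqrt{\nu(E')}\ge\tfrac12\big(d^{-64}/(16e)\big)^{k/2}-(10k+2)\delta.$$
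With $\delta=d^{-33k}$, this yields $\nu(E')\ge d^{-65k}$ for large $d$. $\square$

### A.3 Proof of Proposition 4

If $N\ge\bar d$, then for each $i$ there is a unit vector $u$ orthogonal to all other rows. By (2), $V$ does not depend on $u^\top W_i$. This component is therefore standard Gaussian given the other rows, and row $i$ is inactive with conditional probability at most $d^{-3}$.

It follows that any given $m$ rows are all inactive with probability at most $d^{-3m}$. A union bound gives $2^{\bar d}d^{-3\bar d/2}\le e^{-d}$. $\square$

## B Proofs of auxiliary results

We will use the elementary bounds
$$|f_\theta|\le\|a\|,\qquad\|\nabla_af_\theta\|\le1,\qquad\|\nabla_\omega f_\theta\|\le2\sqrt d\,\|a\|,\qquad|\omega\cdot\nabla_\omega f_\theta|\le\|a\|.\tag{11}$$
The last one follows from $|t\tanh'(t)|\le1$.

### B.1 Proof of Lemma 1

(i) The polynomial $q(z)=z^\top Az$ has $\mathbb Eq^2=2\|A\|^2$. Bonami's inequality gives $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ (O'Donnell, 2014, Chapter 9). By Paley–Zygmund, $\mathbb P(|q|\ge\|A\|)\ge1/324$.

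For each fixed padding, these events are unions of two quadratic threshold sets. They therefore form a class of VC dimension $O(d^2)$. For a class of VC dimension $v$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{v/n}$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, if $C_0$ is large, then with probability $1-o(1)$ all deviations are at most $1/648$ for all 16 paddings. This proves (i).

(ii) Consider the events $\{z_J=s,\ y=y_0\}$ with $|J|\le r$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all their empirical probabilities are within $d^{-3/4}$ of the true ones.

For a function $g$ of $z_J$, write
$$\ell(yg)=\min\{\ell(g),\ell(-g)\}+e(z_J,y),\qquad 0\le e\le4|g|\le8\sqrt d.$$
The first term is nonnegative and depends only on $z_J$, whose values each have probability at least $2^{-r}$. Its empirical mean is thus $1+o(1)$ times its true mean. The two means of $e$ differ by $O(d^{-1/4})$. $\square$

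### B.2 Proof of Lemma 2

Let $\mathcal A$ be the generator of the diffusion, and put $\Psi=\|a\|^4+\|\omega\|^2$. Convexity of $\ell$ gives
$$a\cdot\nabla_aL=\hat{\mathbb E}[\ell'(yf)\,yf]\ge-\ell(0)\ge-1.$$
We also have $W\cdot\nabla V\ge0$, and (11) gives $|\omega\cdot\nabla_\omega L|\le2(1+\|a\|)\|a\|$. Therefore
$$\mathcal A\Psi\le4(d+2+\beta)\|a\|^2-4\|a\|^4+2d(\bar d+1)+4\beta(1+\|a\|)\|a\|\le Cd^2.$$
Since $\mathbb E\Psi(\theta(0))\le Cd^2$, optional stopping shows that the diffusion does not explode. It also shows that the diffusion stays in the convex set $\Omega=\{\Psi\le d^3T\}$ up to time $T$ with probability $1-O(1/d)$.

On $\Omega$, both $\|\nabla U\|$ and $\|\nabla^2U\|_{\rm op}$ are at most some $K=T^{O(1)}$. Interpolate (1) by the diffusion whose drift is frozen on each interval of length $\eta$, and stop both processes when they leave $\Omega$. By Girsanov's theorem, the relative entropy between the stopped laws is at most
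$$CTK^2(K^2\eta^2+d^2\eta).$$
This is $o(1)$ when $\eta\le T^{-C}$ with $C$ large. By Pinsker's inequality, the two processes can be coupled to agree on $[0,T]$ with probability $1-o(1)$.

Inside $\Omega$, the displacement between times $\tau\eta$ and $t$ is $O_P(K\eta+d\sqrt\eta)=o_P(d^{-3})$. $\square$

### B.3 Proof of Proposition 1

**Small Fisher information.** Let $\pi\propto e^{-U}$. Condition the initial law on $\|\theta\|\le2d$, which changes it by $o(1)$ in total variation. By (2) and (11), the logarithm of its density with respect to $\pi$ is then at most $d^{33}$.

Write $\mu_t$ for the law at time $t$. The entropy dissipation identity (Bakry et al., 2014, Section 5.2) gives
$$4\int_0^T\!\!\int\Big\|\nabla\sqrt{\mathrm d\mu_t/\mathrm d\pi}\Big\|^2\mathrm d\pi\,\mathrm dt\le\mathrm{KL}(\mu_0\,\|\,\pi)\le d^{33}.$$
Fisher information is convex in the measure. The time-averaged law therefore has the form $g^2\pi$ with
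$$\int\|\nabla g\|^2\mathrm d\pi\le\delta_1^2:=d^{33}/T.$$

**Integrating out the output layer.** Let $\mathcal Z(\omega)=\int e^{-\beta L}\,\mathrm d\gamma(a)$. Under $\gamma$, each $f_\theta(z)$ is centered with variance at most 1, so $\int L\,\mathrm d\gamma\le2$. Jensen's inequality gives
$$e^{-2\beta}\le\mathcal Z\le1.\tag{12}$$
The $\omega$-marginal of $\pi$ is proportional to $\mathcal Z\pi_0$.

Since $L$ is convex in $a$, the law of $a$ given $\omega$ is 1-strongly log-concave. By the Bakry–Émery criterion it has Poincaré constant at most 1. Hence $H(\omega)=\mathbb E_\pi[g\mid\omega]$ satisfies
$$\int(g-H)^2\mathrm d\pi\le\delta_1^2.\tag{13}$$
Differentiation gives
$$\nabla H=\mathbb E_\pi[\nabla_\omega g\mid\omega]-\beta\operatorname{Cov}_\pi(g,\nabla_\omega L\mid\omega).$$
This holds first for smooth compactly supported $g$, and then for $g\in H^1(\pi)$ by density and the bound that follows. By (11) and (12), $\mathbb E_\pi[\|\nabla_\omega L\|^2\mid\omega]\le Cd^3e^{2\beta}$. Cauchy–Schwarz and (13) yield
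$$\int\|\nabla H\|^2\mathrm d\pi\le C\beta^2d^3e^{2\beta}\delta_1^2,\qquad\int H^2\mathrm d\pi\ge1-\delta_1^2\ge\tfrac12.$$

Define $\nu\propto H^2\pi_0$. Using (12) once more,
$$\frac{\int\|\nabla H\|^2\mathrm d\pi_0}{\int H^2\mathrm d\pi_0}\le d^4e^{4\beta}\delta_1^2\le\delta^2.$$
So $\nu$ is $\delta$-stationary. The measure $\mu_\nu$ in (4) is proportional to $H^2\pi$. By (13), its total variation distance from $g^2\pi$ is at most $2\delta_1=o(1)$. $\square$

## C Proofs of Theorems 1 and 2

Put $r=\lceil210k/\epsilon\rceil+70k$ and $\delta=d^{-2r-2}$. Fix a sample satisfying Lemma 1 for this $r$. For large $C_1$, the parameters (5) meet the conditions of Proposition 1 and Lemma 2. Let $\nu$ and $\mu_\nu$ be as in Proposition 1. Proposition 3 applies to $\nu$, and so does Proposition 2 for every number of rows up to $r$.

Let $\mathcal S$ be the set of parameters with $\|a\|\le2\sqrt d$ and fewer than $r$ active rows. For $\theta\in\mathcal S$, let $J$ be the active set, and let $f_\theta^J$ be the network with all other rows set to zero. Then
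$$\|f_\theta-f^J_\theta\|_\infty\le\|a\|\max_z\Big\|\sum_{i\notin J}z_iW_i\Big\|\le2\sqrt d\,\bar d\,d^{-3}\le1/d.\tag{14}$$
By (3) and Lemma 1(ii),
$$1+L(f_\theta)=(1+o(1))\big(1+\bar L(f_\theta)\big)\qquad\text{uniformly on }\mathcal S.\tag{15}$$

**Lemma 4.** *The normalizing constant in (4) is at least $d^{-67k}e^{-\beta L_k}$.*

*Proof.* Let $\epsilon'=\epsilon/(210k)$, so that $e^{-\beta\epsilon'}=1/d$. Choose a $k$-junta $g$, depending on a set $S\subset[d]$ of size $k$, with $\bar L(g)\le L_k+\epsilon'/3$.

We may take $\|g\|_\infty$ bounded in terms of $\epsilon'$ alone. Clipping at $\pm1$ does not increase the squared loss, and clipping at $\pm B$ increases the logistic loss by at most $e^{-B}$.

Fix $\omega$ in the event of Proposition 3. For $a\sim\gamma$, the $2^k$ values of $f_\theta^S$ form a centered Gaussian vector with covariance $\Sigma_S$, and $c_kI\preceq\Sigma_S\preceq2^kI$. Hence $\|f^S_\theta-g\|_\infty\le\epsilon'/20$ with probability at least some $c(k,\epsilon)>0$. Also $\gamma(\|a\|>2\sqrt d)\le e^{-d/2}$.

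When the approximation holds and $\|a\|\le2\sqrt d$, equations (3), (14) and (15), together with $L_k\le1$, give $L(f_\theta)\le L_k+\epsilon'$. The normalizing constant is therefore at least
$$d^{-65k}\cdot\tfrac12c(k,\epsilon)\cdot d^{-1}e^{-\beta L_k}\ge d^{-67k}e^{-\beta L_k}.\qquad\square$$

We have $L\ge0$ and $e^{\beta L_k}\le d^{210k/\epsilon}$. Lemma 4 and Proposition 2 thus imply
$$\mu_\nu(\mathcal S^c)\le d^{67k+210k/\epsilon}\big(d^{-r}+e^{-d/2}\big)=o(1).\tag{16}$$
By Proposition 1 and Lemma 2, we can couple $\theta_\tau$ with $\theta\sim\mu_\nu$ so that $\|\theta_\tau-\theta\|\le d^{-3}$ with probability $1-o(1)$. By (11) and (16), with probability $1-o(1)$,
$$\theta\in\mathcal S\qquad\text{and}\qquad\|\hat f-f_\theta\|_\infty\le1/d.\tag{17}$$

### C.1 Proof of Theorem 2

If $\theta\in\mathcal S$ and $\bar L(f_\theta)>L_k+\epsilon/2$, then (15) gives $L(f_\theta)\ge L_k+\epsilon/3$. By Lemma 4, such parameters have $\mu_\nu$-probability at most
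$$d^{67k}e^{-\beta\epsilon/3}=d^{-3k}.$$
Together with (17) and (3), this gives $\bar L(\hat f)\le L_k+\epsilon$ with probability $1-o(1)$. $\square$

### C.2 Proof of Theorem 1

Here $L_k$ is the infimum of $\bar L$ over all functions, because $\mathbb E[Y\mid Z]$ is a $k$-junta. By (15), $L(f_\theta)\ge L_k-o(1)$ on $\mathcal S$. Hence $e^{-\beta L}\le d\,e^{-\beta L_k}$ there.

We can now bound the number of active rows independently of $\epsilon$. Lemma 4 and Proposition 2 give
$$\mu_\nu\big(\mathcal S\cap\{\text{at least }70k\text{ active rows}\}\big)\le d^{67k+1}\,d^{-70k}=o(1).$$
By (14), (17) and Theorem 2, two facts hold with probability $1-o(1)$. First, $\hat f$ is uniformly within $2/d$ of a function of a set $J$ of fewer than $70k$ coordinates. Second, $\bar L(\hat f)\le L_k+\epsilon$.

Suppose that $F(z^0)\hat f(z^0)\le\Delta/4$ at some padded input $z^0$. Consider the subcube that agrees with $z^0$ on $J$ and on the $k$ relevant coordinates. It has probability at least $2^{-71k}$, and $F\hat f\le\Delta/4+4/d\le\Delta/2$ on it.

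Write $m(z)=\mathbb E[Y\mid z]$, so that $Fm\ge\Delta$. At each point of this subcube, the conditional excess risk is at least $\Delta^2/4$:

- For the squared loss it equals $(\hat f-m)^2\ge\Delta^2/4$.
- For the logistic loss it is a Bernoulli relative entropy. By Pinsker's inequality it is at least $\frac12\big(m-\tanh(\hat f/2)\big)^2\ge\frac9{32}\Delta^2$.

The conditional excess risk is nonnegative everywhere else. Therefore
$$\bar L(\hat f)-L_k\ge2^{-71k}\Delta^2/4>\epsilon,$$
a contradiction. So $F\hat f>\Delta/4$ at every padded input. $\square$
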